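# FIRST-ORDER OPTIMAL MESSAGE LENGTHS FOR UNIVERSAL DECENTRALIZED ESTIMATION IN INDEPENDENT NOISE AT HIGH SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider decentralized estimation by a fixed network of $K$ sensors whose noises are independent, with zero means and known variance bounds but unknown distributions. Luo and Xiao showed that the best linear unbiased estimator (BLUE) is matched within a factor of 2 if each sensor sends about $C$ bits, the capacity of its sensing channel. We determine how far these lengths can be reduced, to first order at high SNR, when average length is counted and common randomness is allowed. For a scalar source we find the limiting minimax mean squared error (MSE) at every allocation of bits. Matching the BLUE takes a total of $(1+1/K)C$ bits for $K\ge3$ sensors of equal quality, but $2C$ bits for two sensors. For an $s$-dimensional source and $K\ge s+2$ scalar sensors in general position, the total lies between $(Ks-\sum_k\ell_k^2)C/(K-1)$ and $KsC/(K-1)$, where $\ell_k$ are the leverages. The lower value is exact for almost every such network with $\sum_k\ell_k^2<(K-s-1)/(K-2)$.

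## 1. INTRODUCTION

In a decentralized estimation scheme (DES), each sensor quantizes a noisy measurement and a fusion center (FC) estimates the source from the messages. A DES is universal if its guarantee depends on the noise only through a few known quantities, such as the variances. Luo and Xiao [1] gave a universal DES whose MSE is at most twice that of the BLUE. Its message lengths are about the capacities of the virtual Gaussian channels from the source to the sensors.

At high SNR these messages largely repeat each other, since the sensors usually agree on the leading digits. Some repetition is nevertheless necessary. A variance bound permits a noise value of size $t$ with probability of order $t^{-2}$. If that value reaches the estimate, it adds a constant to the MSE however large $t$ is. This paper determines how much repetition such outliers require.

Lower bounds for universal one-bit schemes in bounded noise appear in [2]. For Gaussian noise, Cai and Wei [3] found the minimax MSE up to constant factors, using a localization step and a refinement step in which the leading digits are sent essentially once. Miao [4] and Lau and Scarlett [5] obtained order-optimal non-adaptive one-bit schemes under moment assumptions, with a confidence criterion and a growing number of sensors. These results do not give the leading constant in the number of bits needed for a prescribed worst-case MSE. We find that constant, and show that the lengths in [1] exceed it by a factor of $K^2/(K+1)$ for $K\ge3$ sensors of equal quality. Our schemes need independent noises, whereas [1] assumes only uncorrelated ones. Our lower bounds apply to both models.

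Several tools are borrowed. Modulo quantizers decoded around a coarse estimate are used in [4, 6]. Residue codes for noisy readings are studied in [7, 8], and combining an erasure code with fingerprints goes back at least to [9]. The lower bounds use the I-MMSE identity [10], averaged over scales as in [11]. The Diophantine argument of Section 5 is in the spirit of real interference alignment [12].

## 2. MESSAGE LENGTHS FOR A SCALAR SOURCE

The observations are
$$x_k=\theta+n_k,\qquad k=1,\dots,K.$$
A law is *admissible* if $\theta,n_1,\dots,n_K$ are independent, $E\theta^2\le P$, $En_k=0$ and $En_k^2\le\sigma_k^2$. Sensor $k$ sends one binary string $m_k$, of length $L_k$, without feedback. All parties know $P$ and the $\sigma_k$. They may use private randomness and a common random variable $U$ independent of the data.

The BLUE has worst-case MSE and weights
$$D_0=\Big(\sum_k\sigma_k^{-2}\Big)^{-1},\qquad w_k=D_0/\sigma_k^2 .$$

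We fix $K$ and the $\sigma_k>0$ and let $P\to\infty$. Every capacity $\frac12\log(1+P/\sigma_k^2)$ then equals $C+O(1)$, where $C=\frac12\log(1+P)$ and $\log$ has base 2. A family of DESs indexed by $P$ has *rate* $d\in[0,\infty)^K$ if $EL_k\le(d_k+o(1))C$ uniformly over admissible laws. Define
$$D(d)=\inf_{\text{families of rate }d}\ \limsup_{P\to\infty}\ \sup_{\text{admissible laws}}E(\hat\theta-\theta)^2 .$$
The DES of [1] has rate $(1,\dots,1)$. Let $\mathcal A$ be the probability simplex in $\mathbb R^K$, and put
$$\pi_k=\Big(1-\sum_{j\ne k}d_j\Big)^+,\qquad \pi_0=1-\sum_{k=1}^K\pi_k .$$

### 2.1. Three or More Sensors

**Theorem 2.1** *Let $K\ge3$. If $\sum_kd_k<1$, then $D(d)=\infty$. Otherwise*
$$D(d)=\min_{a\in\mathcal A}\sum_k\sigma_k^2\max\{a_k^2,\pi_k\}.\tag{1}$$

The unique minimizer of $\sum_k\sigma_k^2a_k^2$ is $w$. Hence $D(d)=D_0$ exactly when
$$\sum_{j\ne k}d_j\ge1-w_k^2\quad\text{for every }k.$$
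Summing over $k$ bounds the total rate below by $(K-\sum_kw_k^2)/(K-1)$. This is attained by $d_k=w_k^2+(1-\sum_jw_j^2)/(K-1)$. For equal variances the least total rate is $1+1/K$.

More generally, for equal variances (1) gives $D(d)\ge\sigma^2\sum_{k=1}^K\pi_k$. The least total rate for an MSE of $FD_0$, $1\le F\le K$, is therefore
$$1+\frac{K-F}{K(K-1)},$$
and equal rates attain it.

The number $\pi_k$ is the fraction of the digits of $\theta$ that the other sensors cannot supply. On those digits, an outlier at sensor $k$ passes into the estimate in full.

### 2.2. Two Sensors

With two sensors the FC can see a disagreement but cannot tell which sensor caused it. This adds a term.

**Theorem 2.2** *Let $K=2$. If $d_1+d_2<1$, then $D(d)=\infty$. Otherwise*
$$D(d)=\min_{a,b\in\mathcal A}\sum_{k=1}^2\sigma_k^2\max\{a_k^2,\ \pi_k+\pi_0b_k^2\}.\tag{2}$$

The right side is at least $\pi_1\sigma_1^2+\pi_2\sigma_2^2+\pi_0D_0$. So $D(d)=D_0$ exactly when $d_1,d_2\ge1$, that is, when both sensors send their full capacity. Adding a third sensor of equal quality lowers both the MSE and the total rate, the latter from $2$ to $4/3$.

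Sections 3 and 4 prove the two theorems.

## 3. LOWER BOUNDS

Write $\operatorname{mmse}(X|W)=E\operatorname{Var}(X|W)$. Mutual information is in bits.

**Lemma 3.1** *Let $EX^2=O(P)$ and $Y_t=X+\sqrt t\,Z$, where $Z\sim N(0,1)$ is independent of $(X,W)$. For fixed $\alpha,\delta>0$,*
$$\frac1{\ln P}\int_\alpha^{\delta P}\operatorname{mmse}(X|Y_t,W)\frac{dt}{t^2}=\frac{I(X;Y_1|W)}{C}+o(1).$$

*Proof.* For $X$ of finite variance, the derivative in $\gamma$ of $I(X;\sqrt\gamma X+Z)$, in nats, is half the corresponding MMSE [10]. Apply this given $W$, with $\gamma=1/t$. The integral over $[1,\delta P]$ equals
$$2\ln2\,\big[I(X;Y_1|W)-I(X;Y_{\delta P}|W)\big].$$
Since $I(X;Y_t|W)\le\frac12\log(1+EX^2/t)$, the first information is at most $C+O(1)$ and the second is $O(1)$. Moving the lower limit to $\alpha$ changes the integral by at most $|\ln\alpha|$, because the MMSE is at most $t$. □

### 3.1. Outliers at Every Scale

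Fix $0\le\lambda_k<\sigma_k^2$, and take independent variables
$$\theta\sim N(0,P),\qquad g_k\sim N(0,\sigma_k^2-\lambda_k),\qquad Z_k\sim N(0,1),\qquad V_k .$$
Here $V_k$ has density $\lambda_k/(t^2\ln P)$ on $[1,P]$ and is zero with the remaining probability, which is $1-o(1)$. Set
$$n_k=g_k+\sqrt{V_k}\,Z_k .\tag{3}$$
Since $EV_k=\lambda_k$, the variance of $n_k$ is exactly $\sigma_k^2$.

Let $R_0$ be the MSE given that all $V_j$ vanish. Let $R_k(t)$ be the MSE given that $V_k=t$ and the others vanish. Then
$$E(\hat\theta-\theta)^2\ge(1-o(1))\Big[R_0+\sum_k\frac{\lambda_k}{\ln P}\int_1^PR_k(t)\frac{dt}{t^2}\Big].\tag{4}$$
Even with unquantized data,
$$R_0\ge\Big(\frac1P+\sum_k\frac1{\sigma_k^2-\lambda_k}\Big)^{-1}=\min_{a\in\mathcal A}\sum_k(\sigma_k^2-\lambda_k)a_k^2-o(1).\tag{5}$$

Let $m_j^0$ be the message that sensor $j$ produces from $\theta+g_j$. Its mean length is at most $EL_j/\Pr(V_j=0)$. A string of mean length $L$ has entropy at most $L+\log(e(1+L))$. So $W_k=(U,(m_j^0)_{j\ne k})$ satisfies
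$$I(\theta;W_k)\le\Big(\sum_{j\ne k}d_j+o(1)\Big)C.\tag{6}$$

The same entropy bound gives $I(\theta;\hat\theta)\le(\sum_kd_k+o(1))C$. The MSE is at least $P\,2^{-2I(\theta;\hat\theta)}$, so it diverges if $\sum_kd_k<1$. This proves the first assertion of both theorems.

*Proof of the lower bound in (1).* Suppose only $V_k=t$ is nonzero. The estimate is then a function of $Y_t=\theta+\sqrt tZ_k$, of $W_k$, and of variables independent of $(\theta,Y_t,W_k)$. Hence $R_k(t)\ge\operatorname{mmse}(\theta|Y_t,W_k)$.

The quantity $I(\theta;Y_1|W_k)$ is nonnegative and at least $C-I(\theta;W_k)$. By (6) it is at least $(\pi_k-o(1))C$. Lemma 3.1, (4) and (5) now give
$$D(d)\ge\min_{a\in\mathcal A}\sum_k\big[(\sigma_k^2-\lambda_k)a_k^2+\lambda_k\pi_k\big].$$
By continuity this holds for all $\lambda\in\prod_k[0,\sigma_k^2]$. The sum is convex in $a$ and affine in $\lambda$. Maximizing over $\lambda$ and applying the minimax theorem gives (1) as a lower bound. □

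### 3.2. The Ambiguity Between Two Sensors

*Proof of the lower bound in (2).* Take $\lambda_1,\lambda_2>0$. Put $\xi_k=\theta+\sqrt{V_k}Z_k$, and regard $g_k$ as private randomness of sensor $k$.

If $V=(t,0)$, then $\theta=\xi_2$, and the covariance $\Sigma_1$ of $\xi$ has quadratic form $P(\alpha+\beta)^2+t\alpha^2$. If $V=(0,t)$, then $\theta=\xi_1$, and the covariance $\Sigma_2$ is obtained by exchanging the coordinates. We first find a Gaussian law that both cases dominate.

Fix $\epsilon\in(0,1)$. For $1\le t\le\epsilon^2P$ put
$$\kappa=\frac1{1+\epsilon},\qquad\rho=(1+t/P)^{-1/2}\ge\kappa,\qquad\Sigma_0=\kappa P\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$
The quadratic form of $\Sigma_0$ is $\kappa[P(\alpha+\beta)^2-2P(1-\rho)\alpha\beta]$. We have
$$0\le2P(1-\rho)\le t,\qquad-\alpha\beta\le(1+\epsilon)\alpha^2+\frac{(\alpha+\beta)^2}{4\epsilon}.$$
Hence $\Sigma_0\preceq\Sigma_1$, and by symmetry $\Sigma_0\preceq\Sigma_2$. Also $\det\Sigma_0/\det\Sigma_k=\kappa^2\rho^2$. Each density $N(0,\Sigma_k)$ is therefore at least $\kappa^2$ times the density $N(0,\Sigma_0)$.

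Put $\Lambda=\lambda_1+\lambda_2$, $b_1=\lambda_2/\Lambda$ and $b_2=\lambda_1/\Lambda$. With all expectations now taken under $\xi\sim N(0,\Sigma_0)$,
$$\begin{aligned}\lambda_1R_1(t)+\lambda_2R_2(t)&\ge\kappa^2E\big[\lambda_1(\hat\theta-\xi_2)^2+\lambda_2(\hat\theta-\xi_1)^2\big]\\&=\kappa^2\Lambda\,E\big[(\hat\theta-b_1\xi_1-b_2\xi_2)^2+b_1b_2(\xi_1-\xi_2)^2\big].\end{aligned}\tag{7}$$
Here $E(\xi_1-\xi_2)^2\ge\kappa P(1-\rho^2)\ge\kappa^3t$.

Given $(m_1,m_2,U)$, the density of $\xi$ has the form $F_1(\xi_1)F_2(\xi_2)e^{c\xi_1\xi_2}$ with $c>0$. Under this density, $E[\xi_2|\xi_1]$ is nondecreasing, being the mean of an exponential family with parameter $c\xi_1$. The posterior covariance of $\xi_1$ and $\xi_2$ is therefore nonnegative. Dropping it, and then revealing the other sensor's input, gives
$$E(\hat\theta-b_1\xi_1-b_2\xi_2)^2\ge b_1^2\operatorname{mmse}(\xi_1|\xi_2,m_1,U)+b_2^2\operatorname{mmse}(\xi_2|\xi_1,m_2,U).\tag{8}$$

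We can write $\xi_2/\rho=\xi_1+\sqrt{\kappa t}\,Z$, and the law of $(\xi_1,m_1,U)$ does not depend on $t$. The density of $\xi_1$ is at most $\kappa^{-1/2}$ times that of $N(0,P)$. So $m_1$ has entropy at most $(\kappa^{-1/2}d_1+o(1))C$. By Lemma 3.1,
$$\frac1{\ln P}\int_1^{\epsilon^2P}\operatorname{mmse}(\xi_1|\xi_2,m_1,U)\frac{dt}{t^2}\ge\kappa(1-\kappa^{-1/2}d_1)^+-o(1).$$
The second term of (8) is symmetric.

Let $P\to\infty$ and then $\epsilon\to0$. By (7), the sum over $k$ in (4) has lower limit at least
$$\Lambda(b_1^2\pi_2+b_2^2\pi_1+b_1b_2)=\min_{b'\in\mathcal A}\sum_k\lambda_k(\pi_k+\pi_0b_k'^2).$$
Add (5) and apply the minimax theorem as before. □

For each $P$ and $\lambda$, these proofs use a single law. The bounds thus persist if that law is disclosed to the designer.

## 4. SCHEMES THAT ATTAIN THE BOUNDS

To serve Section 5 as well, we describe the schemes for
$$x_k=h_k^\top\theta+n_k,\qquad\theta\in\mathbb R^s,\qquad E\theta\theta^\top\preceq PI.\tag{9}$$
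The known vectors $h_k$ are fixed and in *general position*, meaning that any $s$ of them are linearly independent. The scalar case is $s=1$, $h_k=1$.

Put $M=\lceil\sqrt{\log P}\rceil$ and $B=P^{1/(2M)}$. Both $M$ and $\log B$ tend to infinity and are $o(C)$. Let $\nu_1\ge\nu_2$ be the two largest of the $|n_k|$, and let $\nu_S=\max_{j\in S}|n_j|$.

Throughout, $P$ is large and all $O$ and $o$ terms are uniform over admissible laws. Unbounded integers are sent in a self-delimiting code. In particular, the integer $\langle x_k\rangle$ nearest to $x_k$ costs at most $C+o(C)$ bits on average.

### 4.1. Refining a Coarse Estimate

Suppose the FC has a coarse estimate $z$ with
$$z-\theta=\sum_kb_kn_k+\zeta,\qquad E\big[|\zeta|^2;\,|\zeta|>B^6\big]=o(1),\tag{10}$$
where the $b_k$ are uniformly bounded random vectors. Fix vectors $a_k$ with $\sum_ka_kh_k^\top=I$ and a large constant $c_0$. Let $N=\lceil\log B\rceil$.

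- Sensor $k$ also sends $x_k$ modulo $c_02^NB^6$, to accuracy $1/B$. This costs $O(\log B)$ bits.
- The FC independently draws $\tau$ uniformly from $\{2^iB^6:1\le i\le N\}$. It takes $y_k$ to be the number nearest to $h_k^\top z$ that is congruent to the report modulo $c_0\tau$. It outputs $\hat\theta=\sum_ka_ky_k$.

**Lemma 4.1** *Let $f\in\mathbb R^s$, and suppose $E[(f^\top b_k)^2\,|\,\theta,n]\le\beta_k$ for constants $\beta_k$. Then*
$$E\big(f^\top(\hat\theta-\theta)\big)^2\le\sum_k\sigma_k^2\max\{(f^\top a_k)^2,\beta_k\}+o(1).$$

*Proof.* Put $n_k'=n_k1\{|n_k|\le\tau\}$, $n_k''=n_k-n_k'$ and $G=\{\nu_1\le\tau,\ |\zeta|\le\tau\}$. On $G$ we have $x_k-h_k^\top z=O(\tau)$. For large $c_0$ this gives $|y_k-x_k|\le1/B$, and so
$$\hat\theta-\theta=\sum_ka_kn_k'+O(1/B).$$
In all cases $\hat\theta-z=\sum_ka_k(y_k-h_k^\top z)=O(\tau)$. So off $G$,
$$\hat\theta-\theta=\sum_kb_kn_k''+O\big(\tau+|\zeta|1\{|\zeta|>\tau\}\big).$$
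For fixed $u$, summing a geometric series gives $E[\tau^2;\tau<u]\le\frac4{3N}u^21\{u>B^6\}$. Apply this with $u=|n_k|$ and $u=|\zeta|$ to get $E[\tau^2;G^c]=o(1)$. Both remainders therefore vanish in mean square, and the required MSE is at most
$$E\Big(\sum_kf^\top a_k\,n_k'\Big)^2+E\Big(\sum_kf^\top b_k\,n_k''\Big)^2+o(1).$$
Given $\tau$, we have $|En_k'|\le E|n_k''|\le\sigma_k^2/\tau$. By independence of the noises, all cross terms are $o(1)$. The diagonal terms for sensor $k$ are at most $(f^\top a_k)^2En_k'^2+\beta_kEn_k''^2$, and $En_k'^2+En_k''^2\le\sigma_k^2$. □

### 4.2. Localization Despite One Outlier

Let $K\ge s+2$ and $\Delta_i=B^{i+\omega}$ for $0\le i\le M$. The offset $\omega\in[0,1]$ is zero until Section 5.2. The letter $S$ always denotes a set of $K-1$ sensors. Fix a large constant $c_1$ depending only on the $h_k$. Given real moduli $p_j\ge1$, use the following layered code.

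- Sensor $j$ sends the multiple $\tilde x_j$ of $\Delta_M$ nearest to $x_j$. For each $i<M$ it also sends $x_j$ modulo $p_j\Delta_i$, to accuracy $\Delta_i$.
- For each $S$, the FC computes the least squares estimate $z_M$ from $(\tilde x_j)_{j\in S}$.
- For $i=M-1,\dots,0$, it looks for $z_i$ within $c_1\Delta_{i+1}$ of $z_{i+1}$ such that, for all $j\in S$, $h_j^\top z_i$ is within $2\Delta_i$ of the report modulo $p_j\Delta_i$. If there is none, it sets $z_i=z_{i+1}$. The *candidate* of $S$ is $z^S=z_0$.

The value $\tilde x_j$ costs $O(1)$ bits on average. If $p_j=O(B^{r_j})$, sensor $j$ has rate $r_j$.

Call $u\in\mathbb R^s$ an *alias* for $S$ if $|u|\le2c_1B$ and $\operatorname{dist}(h_j^\top u,p_j\mathbb Z)\le4$ for all $j\in S$. The moduli *separate* $S$ if every alias has $|u|\le c_1$.

**Lemma 4.2** *If the moduli separate $S$, then $|z^S-\theta|=O(B(1+\nu_S))$.*

*Proof.* Initially $|z_M-\theta|\le c_1\max\{\Delta_M,\nu_S\}$. Suppose $|z_{i+1}-\theta|\le c_1\Delta_{i+1}$ and $\nu_S\le\Delta_i$. Then $\theta$ itself passes the test at layer $i$. So the search succeeds and $(z_i-\theta)/\Delta_i$ is an alias.

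By induction, $|z_i-\theta|\le c_1\Delta_i$ whenever $\Delta_i\ge\nu_S$. The layers below $i$ move the estimate by $O(\Delta_i)$ in total. Take the least such $i$, or $i=M$ if there is none. □

**Lemma 4.3** *Let $r_j\ge0$, and suppose $\sum_{j\in T}r_j\ge s-|S\setminus T|$ for every $S$ and every nonempty $T\subseteq S$. Then there are moduli $p_j=O(B^{r_j})$ that separate every $S$.*

*Proof.* Put $\mu=4+\sqrt s\max_j|h_j|$. Draw the $p_j$ independently and uniformly from $[q_j,2q_j]$, where $q_j=\Gamma B^{r_j}$ and $\Gamma\ge6\mu$.

For $y>\mu$, the event $\operatorname{dist}(y,p_j\mathbb Z)\le\mu$ requires $|y-mp_j|\le\mu$ for an integer $m\ge1$. This forces $y\ge3\mu$ and confines $p_j$ to an interval of length $2\mu/m$. The possible $m$ lie between $(y-\mu)/(2q_j)$ and $(y+\mu)/q_j$. These endpoints have ratio at most 4, so $\sum1/m<3$. The event thus has probability at most $6\mu/q_j$.

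Rounding an alias gives $u\in\mathbb Z^s$ with $|u|\le3c_1B$ and $\operatorname{dist}(h_j^\top u,p_j\mathbb Z)\le\mu$ on $S$. Put $T(u)=\{j\in S:|h_j^\top u|>\mu\}$. By general position, $O(B^{(s-|S\setminus T|)^+})$ integer points of this ball have $T(u)=T$. Each meets the distance conditions with probability at most $\prod_{j\in T}6\mu/q_j$.

A union bound over all $S$ and nonempty $T$ gives $O(1/\Gamma)$. For a large constant $\Gamma$, we can therefore fix moduli for which every rounded alias has $T(u)=\emptyset$. Such points have norm bounded in terms of the $h_j$ alone, which suffices by the choice of $c_1$. □

The FC must still choose among the candidates. The *robust mode* uses the moduli of Lemma 4.3 and the following test, which costs $O(\log B)$ bits per sensor.

- Sensor $j$ privately draws one of the first $\lceil B^4\rceil$ primes, uniformly. It sends the prime and the residue of $\langle x_j/B^5\rangle$.
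- The FC says that $j$ *endorses* $z$ if $|h_j^\top z-\tilde x_j|\le\Delta_M$ and the residue agrees with $\langle h_j^\top z/B^5\rangle+e$ for some $e\in\{-1,0,1\}$.
- The coarse estimate is a candidate endorsed by at least $K-1$ sensors. If there is none, it is a *fallback* $z^*$, here an arbitrary candidate.

Call an endorsement *false* if $|h_j^\top z-x_j|>3B^5$. Let $\mathcal B$ be the event that $\nu_2>B^2$ or that some candidate receives a false endorsement.

**Lemma 4.4** *(i) $E[B^2(1+\nu_1)^2;\mathcal B]=o(1)$.*

*(ii) Off $\mathcal B$, a candidate with $K-1$ endorsements is within $O(B^5)$ of $\theta$.*

*(iii) If the moduli separate $S$ and $\nu_S\le B^3$, then all of $S$ endorses $z^S$.*

*Proof.* A false endorsement requires the prime to divide one of three nonzero integers of size $O(\Delta_M)$, which do not depend on the prime. Given the data, this has probability $O(B^{-4}\log P)=O(B^{-3})$. By independence,
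$$E[(1+\nu_1)^2;\nu_2>B^2]\le\sum_{k}\sum_{j\ne k}E(1+|n_k|)^2\Pr(|n_j|>B^2)=O(B^{-4}).$$
This proves (i).

In (ii), at least $K-2\ge s$ endorsers have $|n_j|\le B^2$. Each has $|h_j^\top(z-\theta)|\le4B^5$, and their vectors $h_j$ span $\mathbb R^s$.

In (iii), Lemma 4.2 gives $|h_j^\top z^S-x_j|=O(B^4)$ for $j\in S$, so both conditions of the test hold. □

Every candidate has error $O(B(1+\nu_1))$. Off $\mathcal B$, part (iii) applies to the set that omits the noisiest sensor. The robust mode therefore satisfies (10) with all $b_k=0$.

### 4.3. Scheduling the Modes

*Proof of the upper bounds in (1) and (2).* Put $e=\sum_kd_k-1\ge0$. Then
$$d_k-\pi_k=\min\{d_k,e\},\qquad\sum_k(d_k-\pi_k)=e+\pi_0 .$$
If some $\pi_k>0$ with $k\ge1$, one summand equals $e$. Otherwise $\pi_0=1$. In both cases $\pi_0\ge0$. Also $\sum_{j\ne k}(d_j-\pi_j)\ge\pi_0$ for every $k$.

With probability $\pi_k$, the common randomness selects *solo mode $k$*. Sensor $k$ sends $\langle x_k\rangle$, which serves as $z$. Then (10) holds with $b_k=1$ and all other $b_j=0$.

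For $K\ge3$, use the robust mode with the remaining probability $\pi_0$, if positive, and $r_j=(d_j-\pi_j)/\pi_0$. For $s=1$, Lemma 4.3 requires only $\sum_{j\in S}r_j\ge1$, which we have checked. The overall rate is $d$. Lemma 4.1 with $\beta_k=\pi_k$ gives (1).

For $K=2$, fix $b\in\mathcal A$. With probability $\pi_0$, both sensors send $\langle x_k\rangle$ and $z=\sum_kb_k\langle x_k\rangle$. Sensor $k$ has rate $\pi_k+\pi_0\le d_k$. Lemma 4.1 with $\beta_k=\pi_k+\pi_0b_k^2$ gives (2). □

Common randomness serves only to select the mode. Without it, the robust mode alone attains $D_0$ at rate $1/(K-1)$ per sensor for $K\ge3$.

For Gaussian noise, a solo mode satisfies (10) with all $b_k=0$, so total rate 1 suffices. The excess over 1 in Section 2 is thus the price of a guarantee that is uniform over noise distributions.

## 5. EXTENSION TO VECTOR SOURCES

Consider model (9), scaled so that every $\sigma_k=1$. Put
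$$J=\sum_kh_kh_k^\top,\qquad a_k=J^{-1}h_k,\qquad\ell_k=h_k^\top a_k .$$
The BLUE has worst-case covariance $J^{-1}$. The leverages $\ell_k$ reduce to the weights $w_k$ when $s=1$.

Call $d$ *lossless* if some family of rate $d$ satisfies
$$E\big(f^\top(\hat\theta-\theta)\big)^2\le f^\top J^{-1}f+o(1)$$
for each $f$, uniformly over admissible laws. Let $R^*$ be the infimum of $\sum_kd_k$ over lossless $d$. The vector DES of [1] has total rate $K$ in this model.

**Theorem 5.1** *Let $h_1,\dots,h_K$ be in general position.*

*(a) If $K=s+1$, then $d$ is lossless exactly when every $d_k\ge1$.*

*(b) If $K\ge s+2$, then*
$$\frac{Ks-\sum_k\ell_k^2}{K-1}\le R^*\le\frac{Ks}{K-1}.\tag{11}$$

*(c) If $K\ge s+2$, the left inequality is an equality for Lebesgue-almost every $(h_1,\dots,h_K)$ with*
$$\sum_k\ell_k^2<\frac{K-s-1}{K-2}.\tag{12}$$

When $K\ge s^2+s$, condition (12) holds in a neighborhood of every network with equal leverages $s/K$. For $s=1$, part (c) follows from Theorem 2.1.

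### 5.1. Bounds for Every Network in General Position

*Proof of (a).* Sending each $x_k$ to accuracy $1/B$ is lossless at rate $(1,\dots,1)$.

Conversely, fix two sensors and a unit vector $u$ orthogonal to the other $s-1$ vectors $h_j$. Restrict to $\theta=\alpha u$ and set the other noises to zero, so that the FC can simulate the other messages. This is a two-sensor scalar problem with $D_0=1/(u^\top Ju)$. For $f=D_0Ju$ we have $f^\top\theta=\alpha$ and $f^\top J^{-1}f=D_0$. Theorem 2.2 forces both rates to be at least 1. □

*Proof of (b).* The rates $r_j=s/(K-1)$ satisfy the hypothesis of Lemma 4.3. The robust mode and Lemma 4.1 then give the upper bound.

For the lower bound, let $d$ be lossless and fix $k$. Take $\theta\sim N(0,PI)$ and the noise (3) with $\lambda_k=\lambda$ and all other $\lambda_j=0$. Apply (4) to the estimate $h_k^\top\hat\theta$ of $X=h_k^\top\theta$. The Gaussian posterior covariance and the Sherman–Morrison formula give
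$$\liminf_{P\to\infty}R_0\ge\frac{\ell_k}{1+\ell_k\lambda/(1-\lambda)}=\ell_k-\lambda\ell_k^2+O(\lambda^2).$$
As before, $R_k(t)\ge\operatorname{mmse}(X|Y_t,W_k)$.

The law of $(\theta,W_k)$ does not depend on $\lambda$. At $\lambda=0$ the observation $x_k$ can be identified with $Y_1$, so the DES estimates $\theta$ from $(Y_1,W_k)$ with bounded MSE. The Gaussian rate-distortion bound gives $I(\theta;Y_1,W_k)\ge sC-O(1)$. By (6),
$$I(X;Y_1|W_k)=I(\theta;Y_1|W_k)\ge\Big(s-\sum_{j\ne k}d_j-o(1)\Big)C.$$
Losslessness and Lemma 3.1 now yield
$$\ell_k\ge\ell_k-\lambda\ell_k^2+\lambda\Big(s-\sum_{j\ne k}d_j\Big)+O(\lambda^2).$$
Letting $\lambda\to0$ gives $\sum_{j\ne k}d_j\ge s-\ell_k^2$. Sum over $k$. □

### 5.2. Aligned Moduli

Let $s\ge2$. To save bits we again let some outliers of sensor $k$ pass. They must move the estimate in the direction in which they move the BLUE, namely $v=a_k/\ell_k$. Note that $h_k^\top v=1$.

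Put $r_0=(s-1)/(K-2)$, fix $r\in(r_0,1)$, and choose
$$p_j=|h_j^\top v|\,B^r\quad(j\ne k),\qquad p_k=\infty.\tag{13}$$
The last choice means that sensor $k$ sends $\langle x_k\rangle$ in place of residues, and $p_k\mathbb Z$ is read as $\{0\}$.

**Lemma 5.2** *For almost every network and all large $P$, the moduli (13) separate every $S$ that contains $k$. For the set $S$ that omits $k$, every alias lies within $c_1$ of $B^rv\mathbb Z$.*

*Proof.* Put $\phi(u)=(h_j^\top u/h_j^\top v)_{j\ne k}$ and $\mathcal E=\phi(h_k^\perp)$. For $l\ne k$, let $\Pi_l$ delete coordinate $l$. Let $\Pi_0$ subtract the first coordinate from the others and then delete it. All these maps take values in $\mathbb R^{K-2}$.

Choose $\eta$ with $(s-1)/(K-s-1)<\eta<r/(1-r)$, which is possible since $r>r_0$. For a uniformly random $(s-1)$-dimensional subspace $\mathcal F\subset\mathbb R^{K-2}$,
$$\Pr\big(\operatorname{dist}(m,\mathcal F)\le|m|^{-\eta}\big)=O\big(|m|^{-(1+\eta)(K-s-1)}\big).$$
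This is summable over nonzero $m\in\mathbb Z^{K-2}$, and almost surely $\mathcal F$ contains no such $m$. By the Borel–Cantelli lemma, almost every $\mathcal F$ satisfies
$$\inf_{m\ne0}|m|^\eta\operatorname{dist}(m,\mathcal F)>0.\tag{14}$$

We transfer (14) to each $\Pi_l\mathcal E$, including $l=0$. Consider networks with $h_k=(1,0)$ and $h_j=(1,y_j)$ for $j\ne k$, where the $y_j$ span $\mathbb R^{s-1}$ and sum to zero. For these, $v=(1,0)$, and $\mathcal E$ can be any $(s-1)$-dimensional subspace of $\mathbf 1^\perp$. Each $\Pi_l$ maps $\mathbf 1^\perp$ bijectively onto $\mathbb R^{K-2}$.

The rational map from networks to $\Pi_l\mathcal E$ is therefore defined almost everywhere and is onto the Grassmannian. By Sard's theorem it is a submersion at some point. By rationality it is then a submersion almost everywhere, so null sets have null preimages. Hence (14) holds for all $\Pi_l\mathcal E$ in almost every network.

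Now let $u$ be an alias for $S$. There are integers $m_j=O(B^{1-r})$ with
$$|h_j^\top(u-m_jB^rv)|\le4,\qquad j\in S\setminus\{k\}.$$
Also $\phi(u)\in(h_k^\top u)\mathbf 1+\mathcal E$. If $S$ omits $l\ne k$, then $|h_k^\top u|\le4$, so $m$ is within $O(B^{-r})$ of $\Pi_l\mathcal E$. If $S$ omits $k$, then $\Pi_0m$ is within $O(B^{-r})$ of $\Pi_0\mathcal E$.

Since $\eta(1-r)<r$, (14) forces $m=m_0\mathbf 1$ for an integer $m_0$, with $m_0=0$ in the first case. Thus $|h_j^\top(u-m_0B^rv)|\le4$ for all $j\in S$, and $|u-m_0B^rv|\le c_1$. □

*Aligned mode $k$* is the robust mode with three changes.

- The moduli are (13), and the common offset $\omega$ is uniform on $[0,1]$.
- Only the sets $S$ that contain $k$ supply candidates.
- The fallback $z^*$ runs the layered decoder on the set that omits $k$, with one more step at each layer. The point found at layer $i$ is shifted by the multiple of $B^r\Delta_iv$ that brings its inner product with $h_k$ nearest to $\langle x_k\rangle$. The result is accepted as $z_i$ if it lies within $(c_1+|v|+1)\Delta_{i+1}$ of $z_{i+1}$. Otherwise $z_i=z_{i+1}$.

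**Lemma 5.3** *For the networks of Lemma 5.2, aligned mode $k$ satisfies (10) with $b_j=0$ for $j\ne k$, $b_k\in\{0,v\}$, and $\Pr(b_k=v\,|\,\theta,n)\le1-r+o(1)$.*

*Proof.* Let $t=|n_k|$ and let $S$ omit $k$. In the fallback, suppose $|z_{i+1}-\theta|\le c_1\Delta_{i+1}$ and $\nu_S\le\Delta_i$. By Lemma 5.2, the point found at layer $i$ lies within $c_1\Delta_i$ of $\theta+B^r\Delta_iv\mathbb Z$. The shifted point is then accepted in each of the following cases, and satisfies
$$\begin{aligned}|z_i-\theta|&\le c_1\Delta_i&&\text{if }t\le B^r\Delta_i/4,\\z_i-\theta&=n_kv+O(B^r\Delta_i)&&\text{if }B^r\Delta_i/4<t\le\Delta_{i+1}.\end{aligned}\tag{15}$$
The first case covers every layer with $\Delta_i\ge\nu_1$. As in Lemma 4.2, it follows that $|z^*-\theta|=O(B(1+\nu_1))$. By Lemma 4.4(i) and (ii), we may set $b_k=0$ on $\mathcal B$ and whenever an endorsed candidate is used.

It remains to treat the fallback off $\mathcal B$. There $t>B^3$, since otherwise Lemma 4.4(iii) would apply after omitting the noisiest sensor other than $k$. Hence $\nu_S\le B^2$.

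Let $i\le M$ be the largest index with $\Delta_i<t$, so that $\Delta_i>B^2$. Set $b_k=v$ if $i<M$ and $t>B^r\Delta_i/4$, and $b_k=0$ otherwise. Apply (15), or the initial bound on $z_M$ if $i=M$. The lower layers move the estimate by $O(\Delta_i)$, so
$$z^*-\theta=b_kn_k+O(\delta),$$
where $\delta$ is the largest number below $t$ of the form $B^{j+\omega}$ or $B^{j+\omega+r}/4$, $j\in\mathbb Z$.

In each of these two sequences, the largest term below $t$ is $tB^{-\omega'}$ with $\omega'$ uniform on $(0,1]$. Thus $E[\delta^2|\theta,n]\le t^2/\ln B$, which gives (10). Finally, $b_k=v$ requires $\omega'>r-\log_B4$ for the first sequence. This has probability $1-r+o(1)$. □

*Proof of Theorem 5.1(c).* Condition (12) says that $\sum_k\ell_k^2<1-r_0$. For $r$ near $r_0$, we can therefore use aligned mode $k$ with probability $\ell_k^2/(1-r)$ for each $k$. Otherwise we use the robust mode with $r_j=s/(K-1)$. By Lemma 5.3,
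$$E[(f^\top b_k)^2|\theta,n]\le\ell_k^2(f^\top a_k/\ell_k)^2+o(1)=(f^\top a_k)^2+o(1).$$
Lemma 4.1 bounds the MSE in direction $f$ by $\sum_k(f^\top a_k)^2+o(1)=f^\top J^{-1}f+o(1)$. The scheme is thus lossless.

An aligned mode has total rate $1+(K-1)r$, and
$$1+(K-1)r_0=\frac{Ks}{K-1}-\frac{1-r_0}{K-1}.$$
As $r\downarrow r_0$, the average total rate tends to $(Ks-\sum_k\ell_k^2)/(K-1)$. □

The exact value of $R^*$ remains open when $s\ge2$ and (12) fails, and on the exceptional null set. For networks in general position, (11) determines it to within $\sum_k\ell_k^2/(K-1)$.
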